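# Sample Size Exponents for Detecting an Inconsistent Causal Effect Estimate When the Treatment Disturbance Is Fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entner, Hoyer and Spirtes (2012) showed that in a linear acyclic model, a non-Gaussian treatment disturbance makes any bias of a regression estimate visible as dependence between two residuals. We study how faint this dependence can be. Fix any non-Gaussian law with an exponential moment for the treatment disturbance. Bound the fourth moments of the data and the inverse covariance of the covariates by a large enough constant, and let at most $k\ge2$ further non-Gaussian disturbances enter both residuals.

We construct models in which every test needs $\varepsilon^{-2k+o(1)}$ observations to detect a bias $\varepsilon$. This exponent is exact, and the residual test attains it, for a class containing the Laplace, gamma and logistic laws and all non-Gaussian sub-Gaussian laws. For a second class, containing the Poisson laws, the exact exponent is $2k+2$. With no bound on $k$, no polynomial sample size suffices, even if the treatment disturbance is a fair coin.

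## 1 Definitions and background

In this section we describe the model, define the testing problem, and recall the classical results that we use.

Consider a linear acyclic model $v:=Bv+e$ whose disturbances are independent, with mean zero and finite variance. All covariates and hidden variables precede the treatment $x$, which precedes the outcome $y$. The causal effect of $x$ on $y$ is $\alpha$. For a set $\mathcal Z$ of covariates, collected in a vector $\mathbf z$, take the population least squares regressions

$$x=b_x^T\mathbf z+r_x,\qquad y=ax+b_y^T\mathbf z+r_y. \tag{1}$$

With $\beta=\alpha-a$, the residuals have the form

$$r_x=e_x+\sum_{w\ne x}d_{x,w}e_w,\qquad r_y=\beta e_x+\sum_{w\ne x}d_{y,w}e_w. \tag{2}$$

We call $e_w$ *shared* if $d_{x,w}d_{y,w}\neq0$.

Entner et al. (2012, Theorem 1(c)) prove that the residuals are independent if $\mathcal Z$ is *admissible*, that is, if it satisfies the back-door criterion. Their Theorem 1(a), a consequence of the Darmois–Skitovitch theorem, says that the residuals are dependent if $\beta\ne0$ and $e_x$ is non-Gaussian. It requires neither faithfulness nor non-Gaussianity of any other disturbance. We ask how far it can be made quantitative.

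Throughout, $\nu$ is a fixed centered non-Gaussian law with $\int e^{\theta|t|}\nu(dt)<\infty$ for some $\theta>0$. Let $\mathcal M_k(\nu,H)$ consist of the models and sets $\mathcal Z$ such that

1. $e_x$ has law $\nu$;
2. at most $k$ non-Gaussian disturbances other than $e_x$ are shared;
3. $E\|(x,y,\mathbf z)\|^4\le H$ and $\operatorname{Cov}(\mathbf z)\succeq I/H$.

Let $n_k(\varepsilon)$ be the least number of independent observations of $(x,y,\mathbf z)$ with which some test does both of the following on this class. It accepts with probability at least $2/3$ whenever $\mathcal Z$ is admissible, and it rejects with probability at least $2/3$ whenever $|\beta|\ge\varepsilon$. The test may know $\nu$, $k$ and $H$.

The answer depends on the cumulant generating function $K(z)=\log\int e^{zt}\nu(dt)$, which is analytic near $0$. We write $\psi(s)=K(is)$ and distinguish two classes of laws.

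* We call $\nu$ **ordinary** if $K'$ continues meromorphically to a disc around $0$ in which it has at least one pole, and only simple poles. The centered Laplace, gamma and logistic laws are ordinary. So is every non-Gaussian sub-Gaussian law, such as the uniform or binomial: its moment generating function is entire of order at most two, and so has a zero by Hadamard's theorem.
* We call $\nu$ **Poisson-like** if $K$ is entire of order at most two. Examples are the centered compound Poisson laws with bounded or Gaussian jumps.

We use two standard facts (Lukacs, 1970; Linnik and Ostrovskii, 1977).

**Marcinkiewicz–Cramér Theorem.** *If $X$ and $Y$ are independent and the characteristic function of $X+Y$ is the exponential of a polynomial near $0$, then each of $X$ and $Y$ is Gaussian or constant.*

**Lévy–Raikov Theorem.** *If a characteristic function agrees near $0$ with a function analytic in $|s|<R$, then the moment generating function exists and is analytic in the strip $|\operatorname{Re}z|<R$.*

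## 2 The main result and earlier work

We first fix the independence test. Let $\varphi$ be the characteristic function of $(r_x,r_y)$, let $G$ be the standard Gaussian measure on $\mathbb R^2$, and put

$$\Delta^2=\int|\varphi(s,t)-\varphi(s,0)\varphi(0,t)|^2\,dG(s,t).$$

This is the Hilbert–Schmidt independence criterion with Gaussian kernels (Gretton et al., 2005).

> **Algorithm 1** (The residual test of Entner et al., with a fixed threshold)
>
> Fit the regressions (1) to $n$ observations by least squares.
> Compute $\hat\Delta$ from the empirical distribution of the fitted residuals.
> Reject if $\hat\Delta>C_0/\sqrt n$, where $C_0=C_0(\nu,H)$ is chosen in Section 5.

**Theorem 1.** *Let $\nu$ be a centered non-Gaussian law with an exponential moment. There is $H_0$, depending only on $\nu$, such that for all fixed $H\ge H_0$ and $k\ge2$ the following hold as $\varepsilon\to0$.*

*(a) We have $\varepsilon^{-2k+o(1)}\le n_k(\varepsilon)\le C\varepsilon^{-2k-2}$.*

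*(b) If $\nu$ is ordinary, then $n_k(\varepsilon)=\varepsilon^{-2k+o(1)}$.*

*(c) If $\nu$ is Poisson-like, then $n_k(\varepsilon)=\varepsilon^{-2k-2+o(1)}$.*

*The upper bounds are attained by Algorithm 1, which does not use $k$.*

Since $H_0$ does not depend on $k$, part (a) rules out a polynomial sample size on $\bigcup_k\mathcal M_k(\nu,H)$, however far $\nu$ is from Gaussian. Parts (b) and (c) show that the kind of non-Gaussianity matters. Every binomial law has exponent $2k$, while the Poisson limit of binomial laws has exponent $2k+2$.

Stability of the Darmois–Skitovitch theorem was studied by Gabovich (1974, 1981), who bounds the distance of the summands from normality when two linear forms are almost independent. In our problem one summand stays at a fixed distance from normality, and the unknown coefficients may approach zero and each other. Genin (2021) proves qualitative impossibility results for causal orientation in confounded linear non-Gaussian models. Schultheiss et al. (2024) test for confounding with fourth moments, and note that their contrast can vanish under confounding. Schkoda et al. (2024) and Nath and Yuan (2026) recover candidate effects from higher cumulants. We know of no earlier matching sample size exponents for a prescribed treatment disturbance.

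Several of our tools are borrowed:

* Lemma 1 quantifies the usual proof of the Darmois–Skitovitch theorem (Kagan et al., 1973).
* Matching moments at nearby nodes is familiar from finite mixtures (Heinrich and Kahn, 2018).
* Obtaining probability laws as exponentials of signed measures goes back to Lévy (see Linnik and Ostrovskii, 1977).
* Bounding $\chi^2$ through polynomial tails and Plancherel's identity is standard in deconvolution (Fan, 1991).

The main new steps are the obstruction in Lemma 2 and the construction in Section 4.3, which works for every $\nu$.

Below, constants may depend on $\nu$, $H$, $k$ and other fixed parameters, but not on $\beta$. In arguments along a sequence of models they may also depend on the sequence.

## 3 How much dependence a bias must create

**Proposition 1.** *On $\mathcal M_k(\nu,H)$ the following hold.*

*(a) $\Delta\ge c|\beta|^{k+1}$ for some $c>0$.*

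*(b) If $\nu$ is ordinary and $k\ge2$, then for each $\gamma\in(0,1)$ there is $c_\gamma>0$ with $\Delta\ge c_\gamma|\beta|^{k+\gamma}$.*

### 3.1 Eliminating disturbances

Give each shared non-Gaussian term $d_{x,w}e_w$, $w\ne x$, the *slope* $d_{y,w}/d_{x,w}$, and add up terms with equal slopes. This yields independent variables $u_1,\dots,u_{k'}$, $k'\le k$, with distinct nonzero slopes $c_1,\dots,c_{k'}$. Put $u_0=e_x$ and $c_0=\beta$. Let $\psi_j$ be the logarithm of the characteristic function of $u_j$, so that $\psi_0=\psi$.

Both residuals have variance at most $\sqrt H$. Hence $|\beta|\le C_1$ for some constant $C_1\ge1$, and $\operatorname{Var}(sr_x+tr_y)\le1$ on a fixed square $|s|,|t|\le s_1$. On this square $\varphi$ and its factors are within $1/2$ of $1$. By (2),

$$F(s,t):=\log\frac{\varphi(s,t)}{\varphi(s,0)\varphi(0,t)}=\sum_{j=0}^{k'}\psi_j(s+c_jt)+A_1(s)+A_2(t)+\kappa st$$

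for some functions $A_1,A_2$ and a constant $\kappa$. The $L^1$ norm of $F$ on the square is $O(\Delta)$.

Put $s_0=s_1/(1+C_1)$ and fix a smooth probability density $\theta$ supported in $(-s_0,s_0)$. From here on, $\|\cdot\|_1$ is the norm of $L^1(-s_0,s_0)$.

**Lemma 1.** *Let $S\subseteq\{1,\dots,k'\}$, and let $i\in\{0,\dots,k'\}\setminus S$ satisfy $|c_i|\le C_1$. Put*

$$P(c)=c\prod_{j\in S}\frac{c-c_j}{1+|c_j|},\qquad \bar\psi_j(s)=\int\psi_j\big(s+(c_j-c_i)t\big)\theta(t)\,dt.$$

*Then some polynomial $Q$ of degree at most $k+2$ satisfies $\big\|\sum_{j\notin S}P(c_j)\bar\psi_j-Q\big\|_1\le C\Delta$.*

*Proof of Lemma 1.* Let $D_c=\partial_t-(c-c_i)\partial_s$. On a function of $s+(c_j-c_i)t$ this acts as $(c_j-c)\partial_s$. Apply

$$\partial_s^2D_0\prod_{j\in S}\frac{D_{c_j}}{1+|c_j|}$$

to $F(s-c_it,t)$, in the sense of distributions. The operator has bounded coefficients and is homogeneous of order $m=|S|+3$. It annihilates $A_1$, $A_2$, the quadratic term and the terms with $j\in S$. What remains is

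$$\partial_s^m\sum_{j\notin S}P(c_j)\psi_j\big(s+(c_j-c_i)t\big).$$

Integrate against $\theta(t)$ and move the $t$-derivatives from $F$ onto $\theta$. This gives

$$\partial_s^m\sum_{j\notin S}P(c_j)\bar\psi_j=\sum_{l\le m}\partial_s^lf_l,\qquad\|f_l\|_1\le C\Delta.$$

Integrating $m$ times proves the claim. ∎

Since the variances are bounded, we also have $|\bar\psi_j-\psi_j|\le C|c_j-c_i|$ whenever $|c_j-c_i|\le1$.

*Proof of Proposition 1(a).* Take any sequence of models with $\beta\ne0$. Pass to a subsequence along which $k'$ is constant and each $(c_j-\beta)/\beta$ converges in $[-\infty,\infty]$. Let $S$ be the set of indices with nonzero limit. For $j\notin S$ we have $c_j-\beta\to0$ and $P(c_j)/P(\beta)\to1$.

Suppose that $\Delta/|P(\beta)|\to0$ along a further subsequence. By Lemma 1 with $i=0$, the $L^1$ distance from $\sum_{j\notin S}\psi_j$ to the polynomials of degree at most $k+2$ tends to zero. By tightness we may assume that $\sum_{j\notin S,\,j\ne0}u_j$ converges in law to some $U$, taken independent of $e_x$. The characteristic function of $e_x+U$ is then the exponential of a polynomial near $0$. By the Marcinkiewicz–Cramér theorem $\nu$ is Gaussian, a contradiction.

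For $j\in S$ we have $|\beta-c_j|\gtrsim\max(|\beta|,|c_j|)$. Therefore, eventually,

$$\Delta\gtrsim|P(\beta)|\gtrsim|\beta|\prod_{j\in S}\max\big(|\beta|,\min(|c_j|,1)\big)\gtrsim|\beta|^{k+1}. \tag{3}$$

Every sequence has such a subsequence, so the bound is uniform. ∎

### 3.2 An obstruction for ordinary laws

The improvement in part (b) rests on the next lemma. It says that the logarithm of a characteristic function cannot accurately equal a polynomial plus a *negative* multiple of $\psi$.

**Lemma 2.** *Let $\nu$ be ordinary, and fix $m\ge1$ and $\gamma\in(0,1)$. There is no sequence $(X,Q,w,\eta)$ with the following properties. The variables $X$ are centered with bounded variance, and $|\varphi_X-1|\le1/2$ on $[-s_0,s_0]$. The $Q$ are polynomials of degree at most $m$. Finally, $w>0$, $\eta\to0$, $\eta=O(w^\gamma)$, and*

$$\|\log\varphi_X+w\psi-Q\|_1\le w\eta. \tag{4}$$

*Proof of Lemma 2.* Let $R$ be the least modulus of a pole of $K'$. Then

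$$K(z)=\sum_{|\zeta|=R}\mu_\zeta\log(1-z/\zeta)+K_1(z), \tag{5}$$

where the sum is finite and nonempty and $K_1$ is analytic in a larger disc. By the Lévy–Raikov theorem, a non-real $\zeta$ lies in the strip where the moment generating function is analytic. It is therefore a zero of that function, and $\mu_\zeta>0$. For real $\zeta$ we have $\mu_\zeta<0$, because $K\ge0$ on $(-R,R)$.

Because of these signs, no terms cancel in $K(z)+K(-z)$. Taking twice the real part in (4), we may thus assume that $X$ and $\nu$ are symmetric and that $Q$ is real and even. The functions $\log\varphi_X$ remain uniformly bounded. Pass to a subsequence along which $w$ converges in $[0,\infty]$.

If $w\to\infty$, dividing (4) by $w$ shows that $\psi$ is a polynomial, contrary to (5).

If $w\to w_*\in(0,\infty)$, a limit in law of $X$ has moment generating function $\exp(\text{polynomial}-w_*K)$ in $|z|<R$. By (5), this is unbounded near each non-real $\zeta$ and tends to $0$ at each real $\zeta$. The first contradicts the Lévy–Raikov theorem, and the second contradicts Jensen's inequality.

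It remains to treat $w\to0$. The polynomials $Q$ are then bounded, and we may assume $Q\to Q_*$. Exponentiating (4) gives

$$\varphi_X=e^Q-we^Q\psi+\mathrm{err},\qquad\|\mathrm{err}\|_1=O(w^{1+\gamma}). \tag{6}$$

We show that some nonnegative function of $X$ would have negative expectation.

**Step 1: a substitute for the $n$-th moment.** Put

$$\ell=\log(1/w),\qquad N=\lceil3m\ell/\log\ell\rceil,\qquad\delta=\gamma/(12m).$$

Let $n\in[N,2N]$ be even and put $\tau=n^{-1-\delta}$. All estimates below are uniform in $n$. Note that

$$e^{O(n)}=w^{o(1)},\qquad n^{-n/m}\le w^{3-o(1)},\qquad n^{\delta n}\le w^{-\gamma/2-o(1)}. \tag{7}$$

Fix an integer $p$ with $2p\delta>1$. Truncating the series of $\arcsin(\sin t)$ in powers of $\sin t$ gives a real trigonometric polynomial $T(t)=t+O(t^{2p+1})$. Define

$$h(t)=\Big(\frac{T(\tau t)}{\tau}\Big)^n\Big(\frac{\sin\tau t}{\tau t}\Big)^2=t^n\sum_{l\ge0}h_lt^l,\qquad h_0=1.$$

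Then $h\ge0$. Also $h(t)=\int e^{ist}\tilde h(s)\,ds$, where $|\tilde h|\le(C/\tau)^{n+1}$ and $\tilde h$ is supported in $|s|\le Cn\tau=o(1)$.

Put $\Lambda f=\frac1{n!}\int f\tilde h$, so that $\Lambda\varphi_X=Eh(X)/n!\ge0$. If $f(s)=\sum f_j(is)^j$ converges in a fixed disc, then

$$\Lambda f=f_n+\sum_{l\ge1}h_l\frac{(n+l)!}{n!}f_{n+l}. \tag{8}$$

We claim that

$$\sum_{l\ge1}|h_l|\frac{(n+l)!}{n!}R^{-l}=o(1). \tag{9}$$

Replacing the Taylor coefficients of each factor of $h(t)/t^n$ by their absolute values gives, for $t\ge0$,

$$\sum_{l\ge0}|h_l|t^l\le\exp\big(Cn\min\{\tau t,(\tau t)^{2p}\}+2\tau t\big).$$

Take $t=\Gamma/R$, where $\Gamma$ has the gamma distribution with shape $n+1$ and scale $1$, so that $E\Gamma^l=(n+l)!/n!$. On $\{\Gamma\le2n\}$ the exponent is $o(1)$. On $\{\Gamma>2n\}$ it is eventually at most $\Gamma/10$, and

$$E\big[e^{\Gamma/10};\,\Gamma>2n\big]\le e^{-4n/5}Ee^{\Gamma/2}=e^{-4n/5}2^{n+1}\to0.$$

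Taking expectations proves (9).

**Step 2: the three terms of (6).** Cauchy's estimate on the circle of radius $n^{1/m}$ bounds the $j$-th coefficient of $e^Q$ by $e^{Cn}n^{-j/m}$. Hence $|\Lambda e^Q|\le w^{3-o(1)}$ by (7)–(9). The bound on $\tilde h$ gives

$$|\Lambda\,\mathrm{err}|\le w^{1+\gamma}e^{O(n)}n^{\delta n}\le w^{1+\gamma/2-o(1)}.$$

For $f=e^Q\psi$, multiplying the power series of $e^Q$ by that of (5) gives

$$f_j=-\frac1j\sum_\zeta\mu_\zeta e^{Q(-i\zeta)}\zeta^{-j}+O(R^{-j}j^{-2}).$$

By (8) and (9), $\Lambda f=f_n+o(R^{-n}/n)$. Multiplying $\Lambda\varphi_X\ge0$ by $nR^n/w$ now yields

$$\rho_n:=\sum_\zeta\mu_\zeta e^{Q_*(-i\zeta)}(R/\zeta)^n\ge-o(1)\qquad\text{for all even }n\in[N,2N]. \tag{10}$$

**Step 3: averaging.** As a function of $n/2$, the real sequence $\rho_n$ is an exponential sum with unimodular frequencies $(R/\zeta)^2$. The poles $\zeta$ and $-\zeta$ contribute equal nonzero coefficients. So the average of $\rho_n^2$ over even $n\in[N,2N]$ has a positive limit.

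The average of $\rho_n$ tends to $\sum_{\zeta\text{ real}}\mu_\zeta e^{Q_*(-i\zeta)}\le0$. Together with (10), this forces the average of $|\rho_n|$ to tend to zero. Since $\rho_n$ is bounded, the average of $\rho_n^2$ then tends to zero too, a contradiction. ∎

*Proof of Proposition 1(b).* Suppose that $\Delta/|\beta|^{k+\gamma}\to0$ along a sequence, and pass to a subsequence satisfying (3). Then $\beta\to0$, $S=\{1,\dots,k\}$, and eventually $|c_j|\le|\beta|^\gamma$ for all $j$.

Let $P_i$ be the polynomial of Lemma 1 for the set $\{1,\dots,k\}\setminus\{i\}$. Since $k\ge2$, Lagrange interpolation at $c_1,\dots,c_k$ reproduces the function $c\mapsto c$. Evaluating at $\beta$ and multiplying by $\beta$ gives

$$\beta^2=\sum_{i=1}^kc_i^2\,\frac{P_i(\beta)}{P_i(c_i)}.$$

So some index $i$ has $w:=P_i(\beta)/P_i(c_i)\ge\beta^2/k$. Moreover $|P_i(\beta)|\gtrsim|\beta|^k$.

Apply Lemma 1 with this $i$, for which $\bar\psi_i=\psi_i$ and $\bar\psi_0=\psi+O(|\beta|^\gamma)$. Dividing by $P_i(c_i)$, we obtain a polynomial $Q$ of degree at most $k+2$ with

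$$\|\psi_i+w\psi-Q\|_1\le Cw\Big(\frac{\Delta}{|P_i(\beta)|}+|\beta|^\gamma\Big)\le C'w|\beta|^\gamma.$$

As $|\beta|^\gamma$ tends to zero and is $O(w^{\gamma/2})$, this contradicts Lemma 2. ∎

## 4 Examples in which the bias is almost invisible

In this section we construct the models for the lower bounds. Section 4.1 reduces the task to finding hidden variables with prescribed characteristic functions, and Section 4.2 gives a criterion for their existence. Sections 4.3 and 4.4 treat general and Poisson-like laws, respectively.

Let $\beta\downarrow0$ and put $L=\log(1/\beta)$. Fix $s_*\in(0,1)$, depending only on $\nu$, such that $\psi$ is analytic near $[-3s_*,3s_*]$. We write $f\approx g$ if $f-g$ and its first six derivatives are $O(\beta^{k+1})$ on $[-2s_*,2s_*]$. For a signed measure $\sigma$, put $\hat\sigma(s)=\int e^{ist}\sigma(dt)$.

### 4.1 Model equations

**Lemma 3.** *Let $m\le k+1$. Suppose that for each small $\beta$ we are given slopes $c_0=\beta,c_1,\dots,c_k$ with $\bar c:=\max_j|c_j|\to0$, and bounded weights $w_0=1,w_1,\dots,w_k$ and $\lambda_1,\dots,\lambda_k$ with*

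$$\sum_{j=0}^kw_jc_j^l=\sum_{j=1}^k\lambda_jc_j^l=0\qquad(1\le l<m). \tag{11}$$

*Suppose that $u_1,\dots,u_k$ are independent and centered, that $E(\sum_ju_j)^4$ is bounded in terms of $\nu$ alone, and that*

$$\log Ee^{isu_j}\approx-\frac{s^2}{2k}+w_j\psi(s)+\lambda_j\Phi(s). \tag{12}$$

*Here $\Phi(0)=0$, and each derivative of $\Phi$ is bounded uniformly in $\beta$. Then $n_k(\beta)\gtrsim\bar c^{\,-2m}$ for $H\ge H_0(\nu)$.*

*Proof of Lemma 3.* Let $\xi$ and $e_y$ have the density

$$\vartheta(t)\propto\int_{-1}^1\Big(\frac{\sin(s_*(t-v)/6)}{t-v}\Big)^6dv.$$

It is symmetric, $\vartheta(t)\asymp(1+t^2)^{-3}$, and $\hat\vartheta$ is a $C^4$ function supported in $[-s_*,s_*]$. Let $u_*$ be standard Gaussian and let $u_0=e_x\sim\nu$. Take all these variables independent of each other and of $u_1,\dots,u_k$. Put $d=-\sum_{j=0}^kc_j\operatorname{Var}u_j$.

The confounded model has $\mathcal Z=\emptyset$, hidden variables $u_1,\dots,u_k,u_*,\xi$, and equations

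$$x=\sum_{j=1}^ku_j+u_*+\xi+e_x,\qquad y=\beta x+\sum_{j=1}^k(c_j-\beta)u_j+(d-\beta)u_*-\beta\xi+e_y.$$

In reduced form $y=\sum_{j=0}^kc_ju_j+du_*+e_y$, so $\operatorname{cov}(x,y)=0$. Thus $a=0$ and $\alpha=\beta$. Apart from $e_x$, only $u_1,\dots,u_k$ can be both shared and non-Gaussian.

The comparison model keeps the equation for $x$ and lets $y$ be an independent disturbance with the same marginal law as above. In this model $\emptyset$ is admissible. For small $\beta$, both models belong to $\mathcal M_k(\nu,H_0)$, with $H_0$ depending only on $\nu$.

Let $\varphi_0$ be the characteristic function of $(x-\xi,\,y-e_y)$ in the confounded model. On $|s|,|t|\le s_*$ define $F$ by $\varphi_0(s,t)=\varphi_0(s,0)\varphi_0(0,t)e^{F(s,t)}$ and $F(0,0)=0$. By (12), up to an error $O(\beta^{k+1})$ in $C^6$, $F$ equals

$$\kappa st+\sum_{j=0}^kw_j\big[\psi(s+c_jt)-\psi(s)-\psi(c_jt)\big]+\sum_{j=1}^k\lambda_j\big[\Phi(s+c_jt)-\Phi(s)-\Phi(c_jt)\big]$$

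for a constant $\kappa$. Taylor expansion in $c_j$ and (11) show that both sums are $O(\bar c^{\,m})$ in $C^6$. Since $\partial_s\partial_tF(0,0)=-\operatorname{cov}(x,y)=0$, also $\kappa=O(\bar c^{\,m})$.

Let $f_1$ and $f_0$ be the densities of $(x,y)$ in the confounded and the comparison model. The Fourier transform of $f_1-f_0$ vanishes outside the square, and on the square it is

$$\hat\vartheta(s)\hat\vartheta(t)\varphi_0(s,0)\varphi_0(0,t)\,(e^{F(s,t)}-1).$$

Its derivatives $\partial_s^i\partial_t^j$ with $i,j\le3$ are $O(\bar c^{\,m})$. By Plancherel's identity,

$$\int(1+x^2)^3(1+y^2)^3(f_1-f_0)^2\,dx\,dy=O(\bar c^{\,2m}).$$

Each marginal is the convolution of $\vartheta$ with a centered law of bounded variance. Hence $f_0\gtrsim(1+x^2)^{-3}(1+y^2)^{-3}$, and $\chi^2(f_1\|f_0)=O(\bar c^{\,2m})$.

For $n$ observations the divergence is $(1+\chi^2)^n-1$. A successful test needs total variation distance at least $1/3$, and therefore $n\gtrsim\bar c^{\,-2m}$. ∎

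### 4.2 Densities that tolerate signed perturbations

For $m\ge3$, condition (11) forces some $w_j$ to be negative. The difficulty is to realize (12) by probability laws.

For a positive density $p$ and a real signed measure $\sigma$, put

$$\omega_p(t)=\sup_v\frac{p(v-t)}{p(v)},\qquad\|\sigma\|_p=\int\omega_p\,d|\sigma|.$$

This norm is submultiplicative under convolution, and $|\sigma*p|\le\|\sigma\|_p\,p$. If $\sigma$ has total mass zero and $\|\sigma\|_p\le1/2$, then

$$p*\exp(\sigma):=\sum_{n\ge0}\frac{p*\sigma^{*n}}{n!}\quad\text{lies between }(2-\sqrt e)\,p\text{ and }\sqrt e\,p. \tag{13}$$

It is therefore a probability density, with characteristic function $\hat p\,e^{\hat\sigma}$.

Our densities $p$ are Gaussians with rare jumps. Take $0<q\le1/2$ and an integer $1\le J\le L^2$. Let $U$ be the uniform law on $\{-J,\dots,J\}$ and let $N=\lceil L^2\rceil$. Define

$$p=\mathcal N(0,1/k)*\sum_{n\ge0}\pi_nU^{*n},\qquad\pi_n\propto\frac{q^n}{\prod_{i=1}^n\min(i,N)},\qquad D=\frac{(2J+1)N}{q},$$

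with the $\pi_n$ summing to one.

**Lemma 4.** *Suppose that $\sqrt{\log D}\le J$, and that $qJ^r\to0$ for every $r$. Then*

1. *$\omega_p(t)\le D^{1+|t|/J}$ for integer $t$;*
2. *$\omega_p(t)\le\exp(C|t|\sqrt{\log D})$ for real $t$;*
3. *$\log\hat p\approx-s^2/(2k)+q(\hat U-1)$, and the moments of $p$ tend to those of $\mathcal N(0,1/k)$.*

*Proof of Lemma 4.* Since $\pi_{n-1}\le(N/q)\pi_n$, we have $U*p\le(N/q)p$. So $\omega_p(t)\le D$ for integers $|t|\le J$, and iteration gives point 1.

The function $\log p(v)+kv^2/2$ is convex, being the logarithm of the Laplace transform of a positive measure. Take $Y=\pm\lceil\sqrt{\log D}\rceil$, so that $\omega_p(Y)\le D$. For $0\le\theta\le1$, convexity gives

$$\log p(v-\theta Y)-\log p(v)\le\theta\log D+\theta kY^2/2\le C|\theta Y|\sqrt{\log D}.$$

Iteration gives point 2.

For $n\le N$ the $\pi_n$ are proportional to the Poisson weights with mean $q$. For $n>N$ both are at most $2^{-n}$. For each $r$, the sum $\sum_{n>N}2^{-n}(nJ)^r$ is smaller than every power of $\beta$. Together with $qJ^r\to0$, this gives point 3. ∎

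### 4.3 An example for every treatment disturbance

By Lemma 2, a Gaussian variable cannot in general carry a negative multiple of $\psi$ accurately enough. We therefore give each of $u_1,\dots,u_{k-1}$ its own rare jumps, which fatten its tails. These jumps would reveal the confounding, so the other hidden variables must cancel them. The scales are chosen so that each variable can absorb its share of all the other jumps.

**Proposition 2.** *For $k\ge2$ and $H\ge H_0(\nu)$ we have $n_k(\beta)\gtrsim\beta^{-2k}\exp(-2kL^{0.9})$.*

*Proof of Proposition 2.* We verify the hypotheses of Lemma 3 with $m=k$.

**Slopes and weights.** Put $g_k=L^{0.9}$ and $g_j=g_{j+1}^{1/10}$ for $1\le j<k$. Each $g_j$ is a fixed positive power of $L$. Let

$$c_0=\beta,\qquad c_1=-\beta,\qquad c_j=\beta e^{g_j}\quad(2\le j\le k).$$

Put $w_0=1$, $w_k=0$, $\lambda_1=1$, and

$$w_j=-\frac{c_0}{c_j}\prod_{\substack{1\le i<k\\ i\ne j}}\frac{c_0-c_i}{c_j-c_i}\quad(1\le j<k),\qquad\lambda_j=-\frac{c_1}{c_j}\prod_{\substack{2\le i\le k\\ i\ne j}}\frac{c_1-c_i}{c_j-c_i}\quad(2\le j\le k).$$

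Lagrange interpolation of $c^{l-1}$ at $k-1$ nodes gives (11).

The factors with $i>j$ tend to $1$, and those with $1\le i<j$ are of order $|c_i|/c_j$. In particular $w_1=1+O(e^{-g_2})$. Writing $w_1'=w_1-1$ and $w_j'=w_j$ for $j\ge2$, we obtain

$$e^{-kg_j}\lesssim|\lambda_j|\lesssim e^{-g_j}\quad(j\ge2),\qquad|w_j'|\lesssim e^{-g_j}|\lambda_j|\quad(j\ge1). \tag{14}$$

**A signed measure representing $\psi$.** We need a real measure $\sigma$ on the integers, of total mass zero, with

$$\hat\sigma\approx\psi,\qquad\sum_n|\sigma(n)|e^{|n|/g_1}=O(1). \tag{15}$$

Write $g_1=L^{2\delta}$, where $0<\delta<0.05$. Multiply $\psi$ by a real even cutoff that equals $1$ on $[-2s_*,2s_*]$ and is supported in $(-3s_*,3s_*)$. Such cutoffs exist in every Gevrey class of order greater than one (Hörmander, 1990, Section 1.3). If the order is close enough to one, the $2\pi$-periodic extension of the product has Fourier coefficients $O(\exp(-2|n|^{1-\delta}))$. They are real because $\psi(-s)=\overline{\psi(s)}$.

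Keep the coefficients with $|n|\le L^2$, and adjust the one at $0$ to make their sum zero. The resulting error and its derivatives are smaller than every power of $\beta$. For $|n|\le L^2$ we have $|n|^{1-\delta}\ge|n|/g_1$, which proves (15).

**The hidden variables.** Set

$$q_j=e^{-g_j/2}|\lambda_j|,\quad J_j=\lceil g_1g_j(\log L)^{k-j}\rceil\quad(1\le j<k),\qquad q_k=e^{-L^{1.2}},\quad J_k=\lceil L\rceil.$$

Let $U_j$, $p_j$ and $D_j$ be the corresponding objects of Section 4.2. By (14), $\log D_j\asymp g_j$ for $j<k$, while $\log D_k\asymp L^{1.2}=g_k^{4/3}$. So Lemma 4 applies to each $p_j$.

With $\delta_0$ the point mass at zero, define

$$\Xi_i=\operatorname{sign}(\lambda_i)\,e^{-g_i/2}(U_i-\delta_0)\quad(1\le i<k),\qquad\Phi=\sum_{i<k}\hat\Xi_i,\qquad\sigma_j=w_j'\sigma+\lambda_j\sum_{i<k,\ i\ne j}\Xi_i.$$

Every derivative of $\Phi$ tends to zero uniformly. We show that $\|\sigma_j\|_{p_j}\to0$ by considering the three kinds of terms.

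1. *The term $w_j'\sigma$.* It vanishes for $j=k$. For $j<k$ we eventually have $\log D_j/J_j\le1/g_1$. Point 1 of Lemma 4, (14) and (15) give
$$\|w_j'\sigma\|_{p_j}\lesssim|w_j'|D_j\lesssim e^{-g_j/2}J_jN\to0.$$

2. *Longer jumps, $j<i<k$.* Here $g_jJ_i/J_j=O(g_i/\log L)$. Point 1 gives
$$\|\lambda_j\Xi_i\|_{p_j}\lesssim\exp\big(-g_i/2+O(g_j)+O(g_i/\log L)\big)\to0.$$

3. *Shorter jumps, $i<j$.* Here $J_i\le g_j^{1/5}(\log L)^k$ and $\sqrt{\log D_j}\lesssim g_j^{2/3}$. Point 2 gives
$$\|\lambda_j\Xi_i\|_{p_j}\lesssim\exp\big(-g_j+Cg_j^{13/15}(\log L)^k\big)\to0.$$

By (13), $p_j*\exp(\sigma_j)$ is a probability density for small $\beta$. Let the $u_j$ be independent with these densities, and then add an independent copy of $e_x$ to $u_1$.

For $j<k$ we have $q_j(\hat U_j-1)=\lambda_j\hat\Xi_j$, which is the term left out of $\sigma_j$. Also $q_k(\hat U_k-1)\approx0$. Point 3 of Lemma 4 and (15) therefore give (12). The means of the $u_j$ are $O(\beta^{k+1})$, so centering preserves (12).

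Before the copy of $e_x$ is added, (13) and Lemma 4 give $Eu_j^2\le2/k$ and $Eu_j^4\le6/k^2$ for small $\beta$. Hence $E(\sum_ju_j)^4$ is bounded in terms of $\nu$ alone. Lemma 3 now applies with $\bar c=\beta e^{L^{0.9}}$. ∎

### 4.4 A harder example for Poisson-like disturbances

For Poisson-like laws no auxiliary jumps have to be cancelled. This leaves one more degree of freedom in (11).

**Proposition 3.** *If $\nu$ is Poisson-like and $H\ge H_0(\nu)$, then $n_k(\beta)\ge\beta^{-2k-2+o(1)}$.*

*Proof of Proposition 3.* Put $A=4(k+1)$ and fix $0<\gamma<1/(3A)$. Let $\tau=L^{-1/2-\gamma}$ and $r=L^{1/2-\gamma}$. The function

$$\Psi(v)=\psi\big(\tau^{-1}\arcsin(\tau v)\big)=\sum_{n\ge1}\Psi_n(iv)^n$$

has real coefficients $\Psi_n$ and is analytic on $|v|\le r$. Since $K$ has order at most two, $|\Psi|\le\exp((2r)^{2+\gamma})=e^{o(L)}$ there. Hence $|\Psi_n|\le e^{o(L)}r^{-n}$.

With $\delta_{\pm\tau}$ denoting point masses, let

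$$\sigma=\sum_{1\le n\le AL/\log L}\Psi_n\Big(\frac{\delta_\tau-\delta_{-\tau}}{2\tau}\Big)^{*n}.$$

This measure has total mass zero, and $\hat\sigma(s)$ is the truncated series of $\Psi$ at $v=\sin(\tau s)/\tau$. For complex $|s|\le3$,

$$|\hat\sigma(s)-\psi(s)|\le e^{o(L)}(4/r)^{AL/\log L}=\beta^{A(1/2-\gamma)-o(1)}=O(\beta^{k+1}).$$

By Cauchy's estimates, $\hat\sigma\approx\psi$.

Take $p$ from Section 4.2 with $q=\exp(-L^{1+2\gamma})$ and $J=\lceil L\rceil$. Then $\log\hat p\approx-s^2/(2k)$. Since $\sqrt{\log D}\asymp1/\tau$, Lemma 4 gives $\omega_p(\pm\tau)=O(1)$. Therefore

$$\|\sigma\|_p\le e^{o(L)}\sum_{n\le AL/\log L}\Big(\frac C{\tau r}\Big)^n\le\beta^{-2A\gamma-o(1)}.$$

For $1\le j\le k$ put

$$c_j=j\beta^{1-3A\gamma},\qquad w_j=-\frac\beta{c_j}\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{\beta-c_i}{c_j-c_i}=O(\beta^{3A\gamma}),\qquad\lambda_j=0.$$

Lagrange interpolation gives (11) with $m=k+1$. Since $\|w_j\sigma\|_p\to0$, we may take independent $u_j$ with densities $p*\exp(w_j\sigma)$ and center them. They satisfy (12) with $\Phi=0$, and the moment bound follows as before.

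Lemma 3 gives $n_k(\beta)\gtrsim\beta^{-2(k+1)(1-3A\gamma)}$. As $\gamma$ can be taken arbitrarily small, the claim follows. ∎

## 5 Proof of Theorem 1 and its scope

*Proof of Theorem 1.* The lower bounds are Propositions 2 and 3 with $\beta=\varepsilon$.

For the upper bounds, we show that $\hat\Delta-\Delta=O_P(n^{-1/2})$ uniformly over the class, with constants that do not depend on $k$. The covariance matrix of $(x,\mathbf z)$ is bounded. Its inverse is bounded too, since $\operatorname{Cov}(\mathbf z)\succeq I/H$ and $\operatorname{Var}r_x\ge\operatorname{Var}e_x$. The fourth moment bound then makes the errors of the fitted coefficients $O_P(n^{-1/2})$.

Replacing the true residuals by the fitted ones therefore changes their empirical characteristic function by at most $(|s|+|t|)\,O_P(n^{-1/2})$. The empirical characteristic function of the true residuals has mean squared error at most $1/n$ at each point. Integrating against $G$ proves the claim.

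Choose $C_0$ so that $|\hat\Delta-\Delta|\le C_0/\sqrt n$ with probability at least $2/3$. If $\mathcal Z$ is admissible, then $\Delta=0$ by Theorem 1(c) of Entner et al., and Algorithm 1 accepts on this event. It rejects on this event whenever $\Delta>2C_0/\sqrt n$.

By Proposition 1, $O(\varepsilon^{-2k-2})$ observations always suffice. If $\nu$ is ordinary, $O(\varepsilon^{-2k-2\gamma})$ observations suffice for every $\gamma>0$. ∎

The lower bounds use the freedom left by Theorem 1(a) of Entner et al. The law of $e_x$ is fixed, but the hidden variables change with $\varepsilon$ and may be nearly Gaussian, two disturbances have polynomial tails, and faithfulness is not imposed. The examples have $k+2$ hidden variables, of which one is Gaussian and one is not shared.

For laws that are neither ordinary nor Poisson-like, we have only the two bounds in part (a). We have also not determined the factors $\varepsilon^{o(1)}$ in parts (b) and (c).
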